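# Settling time of multiple integrators under saturation feedback with bounded amplitude and rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a chain of $n\ge2$ integrators can be stabilized by a feedback built from finitely many Lipschitz saturations, each constant for large arguments. If the feedback is static, globally stabilizing, and bounded in amplitude and rate, its worst-case settling time from the ball of large radius $r$ has exact order $r^{2^{n-1}}$, however the saturations are interconnected. The same holds for continuous piecewise affine laws with finitely many pieces. One controller state, initialized at zero, reduces this order to the optimal value $r$, with prescribed bounds on the control and its first $p$ derivatives. Without the rate constraint, a bounded static piecewise affine law achieves $O(r^2)$.

## 1 Introduction

Physical actuators deliver signals of limited size and limited speed. For a chain of three or more integrators, the first limitation already rules out saturated linear feedback as a global stabilizer [6, 7]. Teel [4] overcame this by nesting saturations, and Sussmann, Sontag and Yang [5] by adding them. These laws are simple, but slow for large initial states. Their transients were improved by variable saturation levels in [8] and by additional design parameters in [9]. Gain-scheduled and homogeneous designs [10, 11] abandon this simple format. Hybrid relay controllers [12, 13] obtain finite-time convergence from the signs of the states, but use discontinuous inputs.

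Regarding the second limitation, Laporte, Chaillet and Chitour [1] proved that nested saturations can keep the control and its first $p$ derivatives below prescribed values. They also observed that the sums used in [5] have unbounded rate. They later treated other linear systems with algebraic feedback laws [2, 3].

This raises a question: can a better arrangement of saturations converge faster while keeping the rate bounded? We show that, for static laws, it cannot improve the order. Every bounded stabilizer with bounded rate that is built from the saturations of [1], or is piecewise affine, has worst-case settling time and overshoot of order $r^{2^{n-1}}$. The reason is that the rate bound forces it to ignore $x_1,\dots,x_{i-1}$ whenever $x_i$ is large.

We then show that the exponent drops to $1$ if one controller state is allowed, and to at most $2$ if the rate bound is removed. To our knowledge, no superlinear lower bound valid for all interconnections was known, and no earlier saturation design has been shown to have an exponent independent of $n$.

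Section 2 states the results and Section 3 proves them. Section 4 treats the triple integrator of [1], and Section 5 lists open problems.

**Notations.** We write $\|\cdot\|$ for the maximum norm, $(e_i)$ for the canonical basis, and $J$ for the matrix with $Jx=(x_2,\dots,x_n,0)$. Inequalities between a vector and a scalar are componentwise. The relation $f(r)\asymp g(r)$ means that $f/g$ lies between two positive constants for large $r$. GAS means globally asymptotically stable. Piecewise affine functions are continuous and have finitely many polyhedral pieces. As in [1], $\mathcal S(p)$ is the set of odd $C^p$ functions that are positive on $(0,\infty)$, linear near $0$ and constant near $\pm\infty$. The constants $c,C>0$ may change from line to line.

## 2 Statement of the main results

For $n\ge2$, we consider
$$\dot x=Jx+e_nu,\qquad x\in\mathbb R^n,\tag{1}$$
and we set $x_{n+1}:=u$.

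**Definition 1.** A Lipschitz function $\phi:\mathbb R\to\mathbb R$ is an *activation* if, for some constants $a_\pm,b_\pm$, the difference $\phi(s)-a_\pm s-b_\pm$ vanishes for all large $\pm s$. It is a *soft activation* if this difference tends to $0$ as $s\to\pm\infty$. A *(soft) network* is a function obtained from affine functions by finitely many linear combinations and compositions $f\mapsto\phi\circ f$ with (soft) activations.

Networks include all finite feedforward interconnections of saturations in $\mathcal S(p)$, $p\ge1$. They also include all piecewise affine functions, since these are maxima of minima of affine functions [14]. Soft networks may also use $\tanh$, $\arctan$ or softplus.

**Definition 2.** A feedback $\nu$ has *bounded rate* if the signals $t\mapsto\nu(x(t))$, over all closed-loop trajectories, have a common Lipschitz constant. It *tolerates small disturbances* if there are $\gamma,B>0$ such that every solution of (1) with $u=\nu(x)+\zeta(t)$, $\zeta$ measurable and $|\zeta|\le\gamma$, satisfies $\limsup_{t\to\infty}\|x(t)\|<B$.

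The settling time $T(x)$ is the first time after which the trajectory issued from $x$ stays in the unit ball. The worst-case settling time and overshoot are
$$\overline T(r):=\sup_{\|x\|\le r}T(x),\qquad \Omega(r):=\sup_{\|x(0)\|\le r,\ t\ge0}\|x(t)\|.$$
Let $\rho_l(x):=\max_{l\le j\le n}|x_j|^{1/(n+1-j)}$. When $|u|\le1$, Taylor's formula gives
$$|\rho_l(x(t))-\rho_l(x(s))|\le|t-s|.\tag{2}$$
After rescaling, it follows that every bounded controller has $T(x)\ge c\rho_1(x)-C$, and so $\overline T(r)\ge cr$ for large $r$. Starting from $re_n$ also shows that $\Omega(r)\ge cr^n$.

**Theorem 1.** *Let $\nu$ be a bounded static feedback with bounded rate that makes the origin of (1) GAS. Assume that $\nu$ is a network, or a soft network that tolerates small disturbances. Then*
$$\overline T(r)\asymp r^{2^{n-1}},\qquad\Omega(r)\asymp r^{2^{n-1}}.$$
*Both orders are attained from $x(0)=re_n$.*

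**Theorem 2.** *Let $p\ge1$ and $R_0,\dots,R_p>0$. There are bounded $C^\infty$ networks $\kappa,\Phi$, with suitably chosen activations in $\mathcal S(p)$, such that the controller*
$$u=\kappa(x,w),\qquad\dot w=\Phi(x,w),\qquad w\in\mathbb R,$$
*has the following properties.*

1. *The origin of the closed loop is GAS.*
2. *Every trajectory satisfies $|u^{(j)}(t)|\le R_j$ for $t\ge0$ and $0\le j\le p$.*
3. *With $w(0)=0$, one has $T(x)\le C(1+\rho_1(x))$ for all $x$. Hence $\overline T(r)\asymp r$ and $\Omega(r)\asymp r^n$.*

**Theorem 3.** *For $n\ge3$ and $R_0>0$, there is a static piecewise affine feedback, bounded by $R_0$, that makes the origin of (1) GAS and satisfies $\overline T(r)=O(r^2)$.*

**Remark 1.** Theorem 1 applies to the laws of [1] for every $p\ge1$. It implies that the law of Theorem 3 has unbounded rate. It says nothing about laws outside Definition 1, such as those of [3, 10].

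**Remark 2.** Theorems 2 and 3 use Teel's law [4] as a component. The idea of alternating a weak constant push with a braking phase comes from hybrid relay control [12, 13]. The work here is to realize it, in any dimension, with one continuous memory variable.

## 3 Proof of the main results

### 3.1 Technical lemmas

Two points $x,\bar x$ are *$S$-related* if, for some $i$, they have the same coordinates beyond index $i$, and $x_i,\bar x_i$ are both $\ge S$ or both $\le-S$. A function $f$ is *nested*, with threshold $S>0$, if it takes equal values at $S$-related points. In other words, on each half-space $\{\pm x_i\ge S\}$ it is a function $f_i^\pm$ of $(x_{i+1},\dots,x_n)$ alone.

**Lemma 1.** *Let $f$ be nested with threshold $S$.*

1. *It takes all its values on $[-S,S]^n$.*
2. *If $f$ is Lipschitz, then $t\mapsto f(x(t))$ is Lipschitz, uniformly over the solutions of (1) with $|u|\le1$.*
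3. *If $f$ is smooth, then $\partial_nf$ and $x_{j+1}\partial_jf$, $j<n$, are nested with threshold $S$.*

*Proof.* Given $x$, let $m$ be the last index with $|x_m|>S$, and $m=0$ if there is none. Replacing $x_m$ by $S\operatorname{sign}x_m$ and the earlier coordinates by $0$ proves the first item. Near $x$, the function $f$ depends only on $x_{m+1},\dots,x_n$, whose time derivatives at $x$ are bounded by $\max\{S,1\}$. This proves the second item. Finally, on $\{\pm x_i\ge S\}$, the derivative $\partial_jf$ vanishes if $j\le i$ and depends only on $x_{i+1},\dots,x_n$ if $j>i$. ∎

Let $\mathcal H$ be a finite set of linear forms containing the coordinates. A *face* is a maximal set on which each $g\in\mathcal H$ has a constant sign in $\{-,0,+\}$. A face $\Gamma\ne\{0\}$ is a convex cone, open in its span $V_\Gamma$. We write $v\to\infty_\Gamma$ if $v\in\Gamma$ and $|g(v)|\to\infty$ for each $g\in\mathcal H$ that does not vanish on $\Gamma$.

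**Lemma 2.** *For every soft network $f$, one can choose $\mathcal H$ such that each face $\Gamma\ne\{0\}$ has a linear form $\ell_\Gamma$ and a Lipschitz function $f_\Gamma$ with*
$$f(x+v)-\ell_\Gamma(v)\to f_\Gamma(x)\quad\text{as }v\to\infty_\Gamma,$$
*uniformly for $x$ in compact sets. For a network, equality eventually holds on each compact set. If $f$ is bounded, then $\ell_\Gamma=0$ on $\Gamma$.*

*Proof.* The property holds for affine functions. It is preserved by enlarging $\mathcal H$, and hence by linear combinations. To treat $\phi\circ f$, add all the forms $\ell_\Gamma$ to $\mathcal H$, and consider a new face contained in $\Gamma$. If $\ell_\Gamma$ vanishes on it, take the zero form and the function $\phi\circ f_\Gamma$. Otherwise $\ell_\Gamma(v)\to\pm\infty$, and we take $a_\pm\ell_\Gamma$ and $a_\pm f_\Gamma+b_\pm$. Eventual equality is preserved when $\phi$ is an activation. The last assertion follows by letting $v$ run along a ray. ∎

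### 3.2 Intermediate results on static laws

**Proposition 1.** *A bounded network $\nu$ with bounded rate is nested. A bounded soft network $\nu$ with bounded rate is a uniform limit of Lipschitz nested functions.*

*Proof.* Apply Lemma 2. Each $\nu_\Gamma$ is invariant under translations by $V_\Gamma$. For $v\in\Gamma$ and $\theta>0$, the trajectory issued from $x+sv$ is, at time $\theta/s$, at the point
$$x+sv+\theta Jv+O(1/s).$$
Meanwhile the control changes by $O(1/s)$. Letting $s\to\infty$ gives $\nu_\Gamma(x+\theta Jv)=\nu_\Gamma(x)$. Thus $\nu_\Gamma$ is invariant under $V_\Gamma+JV_\Gamma$.

Let $v\in\Gamma$ and $a\in V_\Gamma+JV_\Gamma$, and let $\Gamma'$ be the face containing $v+\varepsilon a$ for small $\varepsilon>0$. If $\theta\to\infty$ and $s$ grows fast enough with $\theta$, then $\theta a+sv\to\infty_{\Gamma'}$ and $\nu(x+\theta a+sv)-\nu_\Gamma(x+\theta a)\to0$. Therefore
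$$\nu_{\Gamma'}=\nu_\Gamma.\tag{3}$$

Let $E_i:=\operatorname{span}(e_1,\dots,e_i)$. The convex set $E_i^+:=\{v\in E_i:v_i>0\}$ is a union of faces. For $v\in E_i^+$, the vectors $v,Jv,\dots,J^{i-1}v$ span $E_i$. Hence a face $\Gamma\subset E_i^+$ of dimension less than $i$ satisfies $JV_\Gamma\not\subset V_\Gamma$. By (3), it has the same limit function as a face of larger dimension in $E_i^+$.

If $\dim\Gamma=i-1$, then $V_\Gamma+JV_\Gamma=E_i$, so (3) applies to both adjacent faces of dimension $i$. Any two faces of dimension $i$ in $E_i^+$ are joined by a segment that meets only faces of dimension $i$ or $i-1$. Consequently all faces in $E_i^+$ have the same limit function $\nu_i^+$, and it depends only on $x_{i+1},\dots,x_n$. The same argument on $E_i^-:=-E_i^+$ gives $\nu_i^-$.

Now consider a sequence $x^k$ with $|x_i^k|\to\infty$. After extraction, $g(x^k)$ converges in $[-\infty,\infty]$ for each $g\in\mathcal H$. Let $v^k$ be the orthogonal projection of $x^k$ on the common kernel of the forms with finite limit. Then $x^k-v^k$ is bounded and $v^k\to\infty_\Gamma$ for a face $\Gamma\subset E_m^\pm$, where $m\ge i$ is the last index with $x_m^k\to\pm\infty$. It follows that
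$$\nu(x^k)-\nu_m^\pm(x^k_{m+1},\dots,x_n^k)\to0,$$
with eventual equality for a network.

Apply this to sequences of $k$-related points $x^k,\bar x^k$. After extraction, both give the same index $m$, the same sign and the same coordinates beyond $m$. Arguing by contradiction, for each $\varepsilon>0$ there is thus an $S$ such that $|\nu(x)-\nu(\bar x)|\le\varepsilon$ for all $S$-related points. For a network this holds with $\varepsilon=0$, which proves the first assertion.

For the second, take a Lipschitz function $\psi$ equal to $1$ on $[-S,S]$ and to $0$ outside $(-2S,2S)$. Set
$$P_j(x):=\max\{-2S,\min\{x_j,2S\}\}\prod_{i>j}\psi(x_i).$$
Then $\nu\circ P$ is Lipschitz and nested with threshold $2S$. The points $x$ and $P(x)$ are equal or $S$-related, so $|\nu\circ P-\nu|\le\varepsilon$. ∎

**Proposition 2.** *Let $f$ be Lipschitz and nested with threshold $S$, and let $\gamma\ge0$. Assume that every solution of (1) with $u=f(x)+\zeta$, $|\zeta|\le\gamma$, satisfies $\limsup\|x(t)\|<S$. Then, for each $i$ and $b>0$, there are $c,C>0$ such that every such solution with $|x_j(0)|\le b$ for $i<j\le n$ satisfies, for all $t\ge0$,*
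$$|x_j(t)|\le C\quad(i<j\le n+1),\qquad|x_i(t)|\le\max\{|x_i(0)|-ct,0\}+C.\tag{4}$$

*Proof.* We use downward induction on $i$. The first estimate holds for $i=n$ because $f$ is bounded. For $i<n$ it follows from the two estimates at index $i+1$. Call its constant $b'$.

Consider the reduced system for $(x_{i+1},\dots,x_n)$ with input $u=f_i^++\zeta$. We claim that there is $\tau>0$ such that each of its solutions starting in the ball of radius $b'$ has $\int_0^tx_{i+1}=-1$ for some $t\le\tau$.

If not, weak-* compactness of the disturbances and the Arzelà–Ascoli theorem give a solution with $\int_0^tx_{i+1}\ge-1$ for all $t\ge0$. Completing it with $x_i(0)=S+1$ gives a solution of the full system with $x_i\ge S$ forever. This contradicts the assumption.

Suppose now that $x_i\ge S$ on $[s,t]$. By the claim, this interval splits into pieces of length at most $\tau$, and $x_i$ drops by $1$ on each piece except possibly the last. Hence
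$$x_i(t)\le x_i(s)-(t-s)/\tau+1+b'\tau.$$
Take $s$ minimal, so that $s=0$ or $x_i(s)=S$. The case $x_i\le-S$ is treated in the same way, and (4) follows. ∎

### 3.3 Proof of Theorem 1

If $\nu$ is a network, Proposition 1 lets us apply Proposition 2 with $f=\nu$ and $\gamma=0$. If $\nu$ is a soft network tolerating disturbances of size $2\gamma$, we take a nested $f$ with $|f-\nu|\le\gamma$ and increase its threshold to at least $B$. In both cases, the closed-loop trajectories of $\nu$ satisfy (4). Let $r\ge1$ and $r_i:=r^{2^{n-i}}$.

*Upper bounds.* Let $\|x(0)\|\le r$. We claim that $|x_i(t)|\le Cr_i$ for all $t$, and that $x_i,\dots,x_n$ are bounded independently of $r$ after a time $t_i\le Cr_i$. For $i=n$ this is (4). If it holds for $i$, then
$$|x_{i-1}(t)|\le r+Cr_i^2\le Cr_{i-1}\quad\text{on }[0,t_i].$$
Applying (4) from time $t_i$ gives the claim for $i-1$.

Thus $\Omega(r)\le Cr_1$, and the state lies in a fixed ball at time $t_1$. Since the origin is GAS, $T$ is bounded on that ball, so $\overline T(r)\le Cr_1$.

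*Lower bounds.* Let $x(0)=re_n$ with $r$ large. We claim that, for each $i$, there is a time $s_i$ at which
$$x_j\ge0\ \ (j<i),\qquad x_i\ge cr_i,\qquad|x_j|\le C\ \ (i<j\le n).$$
Take $s_n=0$. Given $s_i$, let $s_{i-1}$ be the first later time at which $x_i=S$. By (4), the quantities $x_{i+1},\dots,x_{n+1}$ stay bounded by a constant $C$ after $s_i$. On $[s_i,s_{i-1}]$ the coordinates $x_j$, $j<i$, are nondecreasing, and
$$x_{i-1}(s_{i-1})\ge\int_{s_i}^{s_{i-1}}x_i\ge\frac{(cr_i-S)^2}{2C}.$$
This proves the claim for $i-1$.

Finally, $x_1(s_1)\ge cr_1$ and $|\dot x_1|\le C$ afterwards. Both lower bounds follow. ∎

### 3.4 Intermediate results for the constructions

Teel's law brings a large coordinate $x_l$ back at constant speed. We interrupt this motion by a small constant input, and a scalar $w$ records that this push is in progress. The push stops shortly before $x_l$ reaches zero, which leaves $w$ time to reset. The coordinates $x_{l+1},\dots,x_n$ are then brought back by the same method.

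**The nested law.** Let $\sigma$ be odd, nondecreasing and Lipschitz, with $\sigma(s)=s$ on $[0,3/4]$ and $\sigma(s)=1$ for $s\ge1$. Set $c_i:=4^{i-n}/2$, $\mu_i(s):=c_i\sigma(s/c_i)$, $\mu_0:=0$, and
$$y_i:=\sum_{k=0}^{n-i}\binom{n-i}{k}x_{i+k},\qquad\beta(x):=-\mu_n\big(y_n+\mu_{n-1}(y_{n-1}+\dots+\mu_1(y_1))\big).$$
Then $\dot y_i=\sum_{j>i}y_j+u$. Moreover $|\beta|\le1/2$, and $\beta=-1/2$ when $x_n\ge1$.

The function $\beta$ is nested. Indeed, choose $1=S_n\le\dots\le S_1$ so that $|x_m|\ge S_m$, with $|x_j|<S_j$ for $j>m$, forces $y_m\operatorname{sign}x_m\ge1$. Then $\mu_m$ is saturated for the last index $m$ with $|x_m|\ge S_m$, so $S_1$ is a threshold.

Let $Q_i:=\{x:|y_j|\le c_j/2\text{ for }j\ge i\}$ and $Q_{n+1}:=\mathbb R^n$. Let $h:=c_1/16$ and, for $1\le l<n$,
$$\xi_l:=(x_{l+1}-c_l,x_{l+2},\dots,x_n),\qquad\pi_l:=\sum_{k=0}^{n-l}\frac{h^k}{k!}x_{l+k}.$$
On $Q_{i+1}$, the saturations of index greater than $i$ are in their linear range, so
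$$\dot y_i=-\mu_i\big(y_i+\mu_{i-1}(\cdots)\big)+u-\beta(x).$$
As long as $|u-\beta(x)|\le\eta\le c_1/8$, this gives the following two facts.

- **(B1)** Each $Q_i$ is positively invariant. On $Q_{i+1}\setminus Q_i$, $|y_i|$ decreases at a rate between $c_i/8$ and $1$.
- **(B2)** While $x\in Q_{l+1}$ and $y_l\le-1$, one has $\|\xi_l(t)\|\le C_0\big(e^{-(t-s)/2}\|\xi_l(s)\|+\eta\big)$ for $s\le t$.

For (B2), note that $\dot y_j=c_l-\sum_{l<k\le j}y_k+u-\beta(x)$ for $j>l$. The unperturbed system has equilibrium $\xi_l=0$ and all eigenvalues equal to $-1$. The constant $C_0\ge1$ depends only on $n$. We increase it so that, on $Q_{l+1}$, it also bounds $\|\xi_l\|$ and the differences between $x_l$, $y_l$ and $\pi_l$.

On $Q_1$, the function $\beta$ is linear and $Jx+e_n\beta(x)=Ax$ with $A$ Hurwitz.

**Parameters.** For $1\le l<n$, we shall choose positive numbers $\varepsilon_l,\delta_l,M_l$ subject to these conditions.

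- **(P1)** $2\varepsilon_l<\varepsilon_{l+1}$, where $\varepsilon_n:=1/4$, and $M_l\ge C_0+2$.
- **(P2)** $4C_0\delta_l\le c_l/8$, and $\|\xi_l\|\le2\delta_l$ implies $x\in Q_{l+1}$.
- **(P3)** A solution of (1) with $\|\xi_l(0)\|\le4C_0\delta_l$ keeps $\xi_l\ge-c_l/8$ as long as $u\ge\varepsilon_l$.

Given $\varepsilon_l$, (P2) and (P3) hold for small $\delta_l$. For (P3), this is because each component of $\xi_l(t)$ is at least $\varepsilon_lt^m/m!-4C_0\delta_l\sum_{k<m}t^k/k!$ for some $m\ge1$. With $\delta:=\min_l\delta_l$, we set
$$\eta:=\delta/(2C_0),\qquad K:=\max\{8n/h,\ 4n/\delta\}.$$

The following polyhedra serve to start, establish and hold a push:
$$\begin{aligned}
L_l&:=\{\pi_l\le-3M_l,\ \|\xi_l\|\le\delta_l\},&\tilde L_l&:=\{\pi_l\le-2M_l,\ \|\xi_l\|\le2\delta_l\},\\
\Lambda_l&:=\{\pi_l\le-M_l-1,\ \|\xi_l\|\le c_l/4\},&\tilde\Lambda_l&:=\{\pi_l\le-M_l,\ \|\xi_l\|\le c_l/2\},\\
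H_l&:=\{\pi_l\le-M_l-1,\ \xi_l\ge-c_l/4\},&\tilde H_l&:=\{\pi_l\le-M_l,\ \xi_l\ge-c_l/2\}.
\end{aligned}$$
We have $L_l\subset\Lambda_l$ and $\tilde L_l\subset\tilde\Lambda_l\subset\tilde H_l$. Also,
$$\tilde L_l\subset Q_{l+1}\cap\{y_l\le-1\}\subset Q_{l+1}\setminus Q_l,\tag{5}$$
so the sets $\pm\tilde L_l$ are pairwise disjoint.

**Admissible triples.** Let $x$ solve (1) on $[0,\infty)$ with a continuous input $|u|\le1$, and let $w$ be locally Lipschitz with $|w|\le4n$. We call $(x,w,u)$ *admissible* if it and $(-x,-w,-u)$ obey the following rules, for all $l$ and almost all $t$.

- **(R1)** If $|w|\le4$, then $|u-\beta(x)|\le\eta$.
- **(R2)** If $4l+1\le w\le4l+4$, then $u\ge\varepsilon_l$. If $0\le w\le4l+4$ and $x_n\ge1$, then $u\le2\varepsilon_l$.
- **(R3)** $\dot w\ge K$ on $L_l\times[-1,3]$, on $\Lambda_l\times[3,4l+3]$ and on $H_l\times[4l+2,4l+3]$.
- **(R4)** $\dot w\le-K$ if $w\ge1$ and $(x,w)$ lies in none of the sets $\tilde L_j\times[1,2]$ and $\tilde H_j\times[2,4j+4]$.

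A time is *idle* if $|w|\le1$ at that time.

**Lemma 3.** *Let $(x,w,u)$ be admissible, with $w>1$ on $(a,b)$. Then $b<\infty$. If $w(a)=1$, then $x(a)$ lies in some $\tilde L_l$. If $x(a)\in\tilde H_l$, then on $[a,b]$ the state avoids every $\tilde H_j$ with $j\ne l$, and*
$$x_l\le1-M_l,\qquad x_j\ge-1\ \ (j>l),\qquad\dot\pi_l\ge c_l/4,\tag{6}$$
$$b-t\le h+\frac4{c_l}\max\{0,-M_l-\pi_l(t)\}.\tag{7}$$

*Proof.* The assertion for $w(a)=1$ follows from (R4), since the sets $\tilde L_l$ are closed. Moreover, every subinterval of $(a,b)$ of length $h/2$ contains a visit to some $\tilde H_j$. Otherwise $w$ would drop by at least $4n$.

Suppose that $x(s)\in\tilde H_l$. For $t\in[s,s+h]$, Taylor's formula and $e^h-1\le2h$ give
$$x_j(t)\ge x_j(s)-2h\ge-1\quad(l<j\le n),\qquad x_l(t)\le\pi_l(s)+2h.$$
Hence $\dot\pi_l\ge x_{l+1}-2h\ge c_l/2-4h\ge c_l/4$, and (6) holds on $[s,s+h]$.

In particular, $l$ is the last index with $x_l<-1$ throughout this interval. At a point of $\tilde H_j$ that last index is $j$, so no other $\tilde H_j$ is visited. If $a\le s$ and $s+h<b$, there is therefore a new visit to $\tilde H_l$ in $[s+h/2,s+h]$. Iterating proves (6) up to time $b$.

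Once $\pi_l>-M_l$, no further visit is possible, which gives (7). Applying this from any visit shows that $b<\infty$ in all cases. ∎

**Proposition 3.** *The parameters can be chosen so that every admissible triple with $|w(0)|\le1$ satisfies $x(t)\in Q_1$ and $|w(t)|\le1$ for all $t\ge C(1+\rho_1(x(0)))$.*

*Proof.* We prove the following statement by downward induction on $l$.

**(I$_l$)** After any idle time $s$, there is an idle time $t\le s+C_l(1+\rho_l(x(s)))$ with $x(t)\in Q_l$.

The constant $C_l$ will depend only on $n$ and the parameters of index at least $l$. The other parameters need only satisfy (P1)–(P3).

By (5) and Lemma 3, $w$ cannot leave $[-1,1]$ while $x\notin Q_n$. Thus (I$_n$) follows from (B1).

Assume (I$_{l+1}$), and set $d:=n+1-l\ge2$. In this step, $C$ depends only on $n$ and $C_{l+1}$. Constants $D$ may also depend on $\varepsilon_l$, and constants $D'$ may also depend on $\varepsilon_l,\delta_l,M_l$.

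By (I$_{l+1}$) and (2), we may start at an idle time $0$ with $x(0)\in Q_{l+1}\setminus Q_l$. By symmetry, let $y_l(0)=-X<0$. We follow the trajectory through one cycle.

*Step 1: waiting.* Let $t_1$ be the first time at which $x\in Q_l$ or $|w|=4$. On $[0,t_1)$, (B1) applies. By (5), the only set $\pm\tilde L_j$ that can be met is $\tilde L_l$. Lemma 3 then gives $w\ge-1$ on $[0,t_1]$.

Choose $\tau_l$ with $C_0^2e^{-\tau_l/2}\le\delta_l/2$. If $X\ge3M_l+C_0+\tau_l+1$, then (B1) and (B2) give $x\in L_l$ on $[\tau_l,\tau_l+1]\cap[0,t_1]$, and (R3) forces $t_1\le\tau_l+1$. Otherwise $X\le D'$ and $t_1\le8X/c_l$. In both cases $t_1\le D'$.

If $t_1$ is idle, then $x(t_1)\in Q_l$ and we are done. Otherwise $t_1$ lies in a maximal interval $(t_0,t_2)$ on which $w>1$, and $x(t_0)\in\tilde L_l$. Hence
$$X\ge2M_l-C_0\ge1.\tag{8}$$
By (6) and (P1), $y_l\le-1$ on $[t_0,t_1]$. Therefore $w(t_1)=4$, and (B2) gives $\|\xi_l(t_1)\|\le3C_0\delta_l$. Lemma 3 and (R4) also give $w\le4l+4$ on $[t_0,t_2]$.

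*Step 2: pushing.* Let $t_*$ be the first time in $[t_1,t_2]$ at which $\pi_l\ge-M_l-1$, and $t_*=t_2$ if there is none. On $[t_1,t_1+4n/K]$ we have $\|\xi_l\|\le4C_0\delta_l$, so $x\in\Lambda_l$ there until time $t_*$. Unless $t_*$ comes first, (R3) raises $w$ to $4l+3$ at a time $t'\le t_1+4n/K$.

After $t'$, as long as $x\in H_l$, rule (R3) keeps $w\ge4l+3$. Then (R2) gives $u\ge\varepsilon_l$, and (P3) gives $\xi_l\ge-c_l/8$. So $x$ stays in $H_l$ until $t_*$. In all cases $w(t_*)\ge4$, whence $t_*<t_2$ and $\pi_l(t_*)\ge-M_l-1$.

If $t'$ is reached, then $x_l(t')\ge-X-C_0$, and $s:=t_*-t'$ satisfies
$$0>x_l(t_*)\ge-X-C_0-\sum_{k=1}^{d-1}\frac{s^k}{k!}+\varepsilon_l\frac{s^d}{d!}.$$
By (7), $t_2-t_*\le h+4/c_l$. Thus, in all cases,
$$\Delta:=t_2-t_1\le C(X/\varepsilon_l)^{1/d}+D.$$

Rule (R2) gives $x_n(t)\le1+2\varepsilon_l(t-t_1)$ on $[t_1,t_2]$. Integrating, and using (6) and Young's inequality, we get
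$$-1\le x_j(t_2)\le3\varepsilon_l\Delta^{n+1-j}+D\qquad(l<j\le n).$$
Consequently,
$$\varrho:=\rho_{l+1}(x(t_2))\le3\varepsilon_l^{1/(d-1)}\Delta+D\le C\varepsilon_l^{1/(d(d-1))}X^{1/d}+D.\tag{9}$$
Since $\pi_l(t_2)\ge-M_l-1$ and $x_l(t_2)<0$, we also have $|x_l(t_2)|\le M_l+C(1+\varrho)^d$.

*Step 3: braking.* The time $t_2$ is idle. By (I$_{l+1}$), there is an idle time $t_3\le t_2+C(1+\varrho)$ with $x(t_3)\in Q_{l+1}$. From (2) and (9),
$$|y_l(t_3)|\le M_l+C(1+\varrho)^d\le M_l+C\varepsilon_l^{1/(d-1)}X+D.$$

Subject to (P1)–(P3), choose first $\varepsilon_l$ with $C\varepsilon_l^{1/(d-1)}\le1/8$, then $\delta_l$, and then $M_l$ with $M_l+D\le\frac58(2M_l-C_0)$. By (8),
$$|y_l(t_3)|\le\tfrac34X,\qquad t_3\le D'X^{1/d}.$$

We now repeat the cycle. By (8), only finitely many pushes occur, and their durations are bounded by a geometric series. So $Q_l$ is reached at an idle time at most $D'(1+X^{1/d})$. This proves (I$_l$).

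Finally, by (B1), (5) and Lemma 3, the triple cannot leave $Q_1\times[-1,1]$. ∎

**A network implementing (R3) and (R4).** Let $\vartheta(s):=(1+\sigma(2s-1))/2$. For affine functions $g_1,\dots,g_N$, the network
$$\vartheta\Big(\sum_{k=1}^N\vartheta(g_k)-N+1\Big)$$
takes values in $[0,1]$. It equals $1$ if all $g_k\ge1$, and $0$ if some $g_k\le0$. For each $l$ we thus obtain three cutoff functions:

| Type | Equal to $1$ on | Zero outside |
|---|---|---|
| 1 | $L_l\times[-1/2,3]$ | $\tilde L_l\times[-1,4]$ |
| 2 | $\Lambda_l\times[3,4l+3]$ | $\tilde\Lambda_l\times[2,4l+4]$ |
| 3 | $H_l\times[4l+2,4l+3]$ | $\tilde H_l\times[4l+1,4l+4]$ |

Let $G$ be the sum of all these cutoffs, and set
$$F(x,w):=-\sigma(2w)+2G(x,w)-2G(-x,-w).$$
This network is odd and bounded. The term $G(-x,-w)$ vanishes if $w\ge1$. By (5), it also vanishes if $x\in L_l$ and $|w|\le1$. It follows that $F\ge1$ on the sets of (R3), and $F=-1$ on the region of (R4). Moreover $F=\mp1$ for $\pm w\ge4n$, and $F=-\sigma(2w)$ on $Q_1\times[-1,1]$.

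### 3.5 Proof of Theorem 2

Take $\sigma$ smooth. Let $\psi_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-4,4]$ and to $0$ for $|w|\ge5$. Let $\psi_1$ be smooth, odd and nondecreasing, equal to $0$ on $[0,4]$, equal to $2\varepsilon_l$ on $[4l+1,4l+4]$ for $1\le l<n$, and constant for $w\ge4n$. Define
$$\kappa(x,w):=\psi_0(w)\beta(x)+\psi_1(w),\qquad\Phi:=KF.$$

These are networks with activations in $\mathcal S(p)$. Indeed, on a compact interval, any smooth function agrees with a smooth element of $\mathcal S(p)$ up to shifts of its argument and value. The argument of $\psi_0$ and $\psi_1$ can first be saturated at a large level. Products of bounded signals are obtained from $4ab=(a+b)^2-(a-b)^2$.

*Stability and settling time.* Every trajectory enters the positively invariant set $\{|w|\le4n\}$, where it is admissible. By Lemma 3 it has an idle time. By Proposition 3 it then enters and stays in the compact set $Q_1\times[-1,1]$. On this neighborhood of the origin, $\dot x=Ax$ and $\dot w=-K\sigma(2w)$. Hence the origin is GAS. Proposition 3 gives the bound on $T$ when $w(0)=0$, and (2) then gives $\Omega(r)\le Cr^n$.

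*Derivatives.* We have $u^{(j)}=\mathcal L^j\kappa$, where
$$\mathcal L:=\sum_{i<n}x_{i+1}\partial_i+\kappa\,\partial_n+\Phi\,\partial_w.$$
Where $\pm w\in[4l+1,4l+4]$ or $\pm w\ge4n$, the function $\kappa$ is constant, so $\mathcal L^j\kappa=0$ for $j\ge1$.

For the remaining values of $w$, the cutoffs of type 3 vanish. Those of types 1 and 2 do not depend on $x_1,\dots,x_{l-1}$, vanish unless $\|\xi_l\|\le1$, and do not depend on $x_l$ when $\pm x_l$ is large. They are therefore nested in $x$, as is $\kappa$, with a threshold independent of $w$. Nested functions are stable under sums, products and differentiation in the parameter $w$. By Lemma 1, every $\mathcal L^j\kappa$ is nested in $x$ for these values of $w$. It is therefore bounded by its maximum on $[-S,S]^n\times[-4n,4n]$.

So each derivative of $u$ is bounded uniformly over all trajectories. Replacing $\kappa$ and $\Phi$ by $\lambda\kappa(x/\lambda,w)$ and $\Phi(x/\lambda,w)$ multiplies $x$ and $u$ by $\lambda$. A small $\lambda>0$ gives the prescribed bounds and preserves the other properties. ∎

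### 3.6 Proof of Theorem 3

To keep the notation of Section 3.4, we treat the chain of length $n+1\ge3$, written as
$$\dot x=Jx+e_nq,\qquad\dot q=\nu(x,q).$$
Its last coordinate $q$ serves both as the input of (1) and as the memory. By scaling, it suffices to find a bounded $\nu$.

*The feedback.* Take $\sigma(s)=\max\{-1,\min\{s,1\}\}$. Let $\chi$ be strictly increasing and piecewise affine on $[-1,1]$, with
$$\chi(-1)=9/2,\qquad\chi(\varepsilon_l)=4l+1,\qquad\chi(2\varepsilon_l)=4l+4\quad(1\le l<n),\qquad\chi(1)=4n+1.$$
With $\bar q:=\sigma(q)$, set
$$w:=\max\Big\{-\chi(-\bar q),\ \min\Big\{\chi(\bar q),\ \frac4\eta\big(\bar q-\beta(x)\big)\Big\}\Big\},\qquad\nu:=K'F(x,w).$$
This law is odd, bounded and piecewise affine.

Since $2/\eta\ge4n+1$, we have $w=\pm(4n+1)$ when $\pm q\ge1$. If $|w|\le4$, then $w=4(q-\beta)/\eta$, which gives (R1) with $u=q$. If $w\ge4l+1$, then $q\ge\varepsilon_l$. If $0\le w\le4l+4$, then $q\le2\varepsilon_l$ or $q\le\beta+n\eta$, and the latter bound is negative when $x_n\ge1$. This gives (R2).

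While $|q|<1$, Lemma 1 gives $|\dot\beta|\le R$, with $R$ independent of $K'$. At almost every such time, $\dot w$ equals $4(\dot q-\dot\beta)/\eta$ or the product of $\dot q$ by a slope of $\chi$. For large $K'$, the inequality $\pm F\ge1$ therefore implies $\pm\dot w\ge K$. Thus $\{|w|\le4n\}$ is positively invariant, and $(x,w,q)$ is admissible there. Every trajectory reaches this set, because $\dot q=\mp K'$ when $\pm w\ge4n$.

*Stability.* By Lemma 3 and Proposition 3, eventually $x\in Q_1$ and $|w|\le1$. There, $z:=q-\beta(x)$ satisfies
$$\dot x=Ax+e_nz,\qquad\dot z=-K'\sigma(8z/\eta)-\dot\beta.$$
If $K'>R$, then $|z|\le\eta/8$ from some time on, and the system is linear, as it is near the origin. For large $K'$ it admits the strict Lyapunov function $x^TPx+z^2$, where $PA+A^TP=-I$. Hence the origin is GAS.

*Settling time.* Let $\|(x,q)(0)\|\le r$ with $r\ge1$. By Proposition 3 and symmetry, we may assume $w(0)>1$. Let $t_0$ be the first time at which either $w=1$, or $w\le4n$ and $x\in\bigcup_l\tilde H_l$. Before $t_0$ we have $\dot q=-K'$, and $|q(t_0)|\le1$. Hence
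$$t_0\le Cr,\qquad|x_j(t_0)|\le Cr^{n+2-j},\qquad\rho_1(x(t_0))\le Cr^2.$$
Let $t_2\ge t_0$ be the first idle time. By (2) and Proposition 3, it remains to prove that $t_2-t_0\le Cr^2$.

We may assume that $x(t_0)\in\tilde H_l$. Set $X:=-x_l(t_0)$ and $d:=n+1-l$. By (7), $t_2-t_0\le C(1+X)$. If $t_0\le1$, then $X\le Cr$ and we are done. Otherwise, let
$$Y:=\sum_{k=1}^{d-1}|x_{l+k}(t_0)|\frac{t_0^k}{k!}.$$
On $[0,t_0]$, $x_l$ is a polynomial whose derivative of order $d+1$ is $-K'$. Expanding $x_l(0)$ and $x_{l+1}(0)$ at $t_0$ gives
$$X\le r+Y+Ct_0^{d+1},\qquad t_0^{d+1}\le C(rt_0+t_0^d+Y).$$
So, for some constant $N\ge1$,
$$X+t_0^{d+1}\le N(rt_0+t_0^d+Y).\tag{10}$$

If $t_2-t_0\le2Nt_0$, we are done. Otherwise (6) gives $x_l(t_0+2Nt_0)<0$. Expand this value at $t_0$, using $|q|\le1$ and $x_{l+k}(t_0)\ge|x_{l+k}(t_0)|-2$. This yields $2NY\le X+Ct_0^d$. Substituting in (10), we obtain
$$\frac X2+t_0^{d+1}\le C(rt_0+t_0^d)\le Crt_0+t_0^{d+1}+C.$$
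Thus $X\le Cr^2$, which ends the proof. ∎

## 4 Example

For the triple integrator, the law simulated in [1] is
$$\nu(x)=-\sigma\Big(\tfrac1\lambda\Big(x_3+\tfrac15\sigma\Big(5\Big(x_3+\tfrac{x_2}\lambda+\tfrac1{24}\sigma\big(24(x_3+\tfrac{2x_2}\lambda+\tfrac{x_1}{\lambda^2})\big)\Big)\Big)\Big)\Big).$$
Here $\lambda=13/2$, and $\sigma$ is the identity on $[-1,1]$ and has saturation level $2$. From $x(0)=re_3$, the trajectory goes through the three phases of Section 3.3.

1. The control equals $-2$ until $x_3=O(1)$. At that time $x_2=r^2/4+O(1)$ and $x_1=O(r^3)$.
2. While $x_2$ is large, $x_3$ approaches $-2/5$ exponentially. This phase ends with $x_1=\frac5{64}r^4+O(r^3)$.
3. While $x_1$ is large, $x_2$ approaches $-13/24$ exponentially.

Therefore
$$T(re_3)=\frac{15}{104}\,r^4+O(r^3).$$
By Theorem 1, any other bounded static network stabilizer with bounded rate has the same exponent $4$. Theorem 3 gives $O(r^2)$ without the rate bound. Theorem 2 gives $O(r)$ under the bounds $(2,20,18)$ imposed on $(u,\dot u,\ddot u)$ in [1]. These comparisons are asymptotic: the constants in the two constructions are large and have not been optimized.

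## 5 Conclusion

Under amplitude and rate bounds, all static network stabilizers of the chain of $n$ integrators have worst-case settling time of order $r^{2^{n-1}}$. Nested saturations are thus optimal in order within this class. One controller state recovers the order of the minimum time, under prescribed bounds on any finite number of derivatives of the control.

Two problems remain open: (i) finding the best exponent, which lies in $[1,2]$, for bounded static piecewise affine laws when $n\ge3$; (ii) deciding whether the lower bound of Theorem 1 holds for $\tanh$ networks without the assumption on disturbances.
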